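\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Searcher Consolidation in Block Building:\\ Lower Bounds for Truthful Core Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how concentrated a searcher market has to be for a core allocation to be implementable in dominant strategies. Mamageishvili, Schlegel, Sudakov and Sui implement such an allocation when block value is submodular, and suggest that mergers between searchers can bring submodularity about. We consider a passive validator, additive private values and publicly known clashes between bundles. We show that a truthful core-selecting mechanism for all value profiles exists if and only if the ownership of bundles avoids a certain kind of odd path.

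If each bundle uses one opportunity, no mergers are needed. For two opportunities per bundle we find a threshold. Let each pair among $m$ opportunities form a bundle independently with probability $c/m$, for a constant $c$. With high probability, firms with $O(\log m)$ bundles suffice if $c<1$. If $c>1$, a bounded number of firms must own all but an arbitrarily small fixed fraction of the giant component, and the largest possible number of firms in that component is $\Theta(\log m)$. For large $c$, two firms must own almost all bundles. If the giant component is not dominated by a bounded number of firms, there are independent values under which every Bayes--Nash equilibrium of every mechanism misses the core, in expectation, by a constant fraction of the block value.
\end{abstract}

\section{Introduction}

On blockchains such as Ethereum, searchers look for arbitrage opportunities and submit bundles of transactions that exploit them. Bundles that need the same piece of state clash, and the validator who proposes the block can include only one of them. Mamageishvili, Schlegel, Sudakov and Sui~\cite{MSSS} use the core to predict how the resulting maximal extractable value (MEV) is divided. If block value is submodular in the set of searchers and the validator is passive, they show that the Vickrey--Clarke--Groves (VCG) mechanism implements a core allocation in dominant strategies.

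Submodularity holds in their model of independent opportunities, where each bundle competes for a single opportunity. It can fail once a bundle uses two, as an arbitrage between two liquidity pools does. One argument for the assumption in~\cite{MSSS} is consolidation: complementary searchers may integrate, and value may then be submodular in the integrated firms. In this paper, we ask how far this argument can extend their result. We allow any regrouping of bundles into firms, and prove lower bounds on the concentration needed for truthful core selection at all value profiles.

Our first result characterizes the ownership structures that work when values are additive and clashes are public. The only obstruction is an \emph{odd chain}: an induced path with an odd number of clashing bundles, which joins two different firms through bundles of other firms (Proposition~\ref{prop:char} and Corollary~\ref{cor:dsic}). A chain involves at least three firms, so a duopoly always works.

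Our main result is that one often cannot do much better than a duopoly. Let there be $m$ opportunities, and let each pair of them form a bundle independently with probability $c/m$. The constant $c$ is asymptotically the mean number of bundles per opportunity. With high probability:
\begin{itemize}
\item If $c<1$, there is an ownership without odd chains that has $\Theta(m)$ firms with $O(\log m)$ bundles each (Observation~\ref{obs:sub}).
\item If $c>1$, then in every ownership without odd chains, $K$ firms own all but $\varepsilon m$ bundles of the giant component. Here $\varepsilon>0$ is arbitrary and $K$ depends only on $c$ and $\varepsilon$ (Proposition~\ref{prop:main}).
\item If $c>1$, the largest number of firms that can share the giant component without an odd chain is $\Theta(\log m)$, although the component has $\Theta(m)$ bundles (Proposition~\ref{prop:log}).
\item If $c$ is large enough in terms of $\varepsilon$, two firms must own a $1-\varepsilon$ fraction of all bundles (Proposition~\ref{prop:duo}).
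\end{itemize}
The second statement survives weaker notions of incentives and stability. If the $K$ largest firms leave more than $\varepsilon m$ bundles of the giant component to others, there is a distribution of values in $[0,1]$, independent across firms, with the following property. In every Bayes--Nash equilibrium of every mechanism, the best blocking coalition gains $\Omega(m)$ in expectation. No block is worth more than $m/2$.

These bounds concern guarantees over all values. The values that witness a failure depend on the ownership, and we do not claim that a dispersed random market fails for every value distribution. Section~\ref{sec:examples} gives a separate explicit market in which even fixed unit values force a duopoly.

\subsection{Glossary of Terms}
\begin{enumerate}
\item {\bf Opportunity:} A resource that only one bundle in a block can use, such as a mispriced pool.
\item {\bf Clash:} A pair of bundles that cannot be included together, for example because they share an opportunity.
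\item {\bf Firm:} A searcher, or several merged searchers, acting as one player.
\item {\bf Passive validator:} A validator who cares only about the payments it receives.
\end{enumerate}

\subsection{Related Literature}
The link between submodularity, VCG and the core is due to Ausubel and Milgrom~\cite{AM} and Bikhchandani and Ostroy~\cite{BO}. The result closest to our characterization is by Sano~\cite{Sano}. For bidders who each want one known package, he shows that the VCG outcome is always in the core exactly when rivalry is transitive. This corresponds to one bundle per firm in our model. Fritsch et al.~\cite{Fritsch} also study core constraints through the conflict graph of single-minded bidders. To study mergers we need firms with many bundles, and then obstructions of every odd length appear.

Our sufficiency proof is the classical exchange along alternating components. The positive case in Observation~\ref{obs:bip} is the assignment market, whose substitutes property goes back to Shapley~\cite{Shapley}. Goeree and Lien~\cite{GL} show that, with independent values, Bayesian implementation does not rescue the core when VCG falls outside it. Proposition~\ref{prop:deficit} is a quantitative version of this idea for many chains at once. We are not aware of earlier lower bounds on the market concentration that truthful core selection requires.

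Concentration in MEV markets has been linked to the advantages of integrated builders~\cite{PR} and to winner-take-all auctions among unequal searchers~\cite{SL}. It has been measured in~\cite{HPS}. Our bounds assume no differences in skill, latency or information. They also do not predict that mergers will occur.

\section{Examples and Model}

\subsection{Examples}\label{sec:examples}
In the first example there are four opportunities and three searchers. Each searcher has one bundle of value $1$, which uses the marked opportunities.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $o_1$ & $o_2$ & $o_3$ & $o_4$\\ \hline
$s_1$ & $\times$ & $\times$ & & \\ \hline
$s_2$ & & $\times$ & $\times$ & \\ \hline
$s_3$ & & & $\times$ & $\times$\\ \hline
\end{tabular}
\end{center}
The best block is worth $2$. Each of $s_1$ and $s_3$ has marginal contribution $1$, so VCG leaves nothing to the validator, who would rather deal with $s_2$. A merger of $s_1$ and $s_3$ repairs this, although it lowers their joint VCG payoff from $2$ to $1$.

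In the second example there are $n\ge4$ searchers, with $n$ not divisible by $3$. For every ordered triple of searchers, repetitions allowed, take a copy of the first example on fresh opportunities, owned by that triple. A group with a fraction $\sigma$ of the searchers generates the value
$$n^3\big(2\sigma+\sigma(1-\sigma)^2\big).$$
Now merge the searchers into firms. For two firms with fractions $\alpha$ and $\beta$ of the searchers, the sum of their marginal contributions minus their joint marginal contribution equals
$$n^3\alpha\beta\,(2-3\alpha-3\beta).$$
If there are at least three firms, the two smallest have $\alpha+\beta<2/3$, so this is positive. The validator and the remaining firms then block the VCG outcome. Thus VCG is outside the core unless at most two firms remain.

This market was designed against mergers. Our aim is to show that sparse random clashes have a similar effect, even when each bundle can be reassigned freely.

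\subsection{Model}
There is a finite set of bundles and a \emph{clash graph} $G$ on this set. A feasible block is an independent set of $G$. An \emph{ownership} is a partition of the bundles into non-empty sets $E_i$, one for each firm $i\in\cS$. The clash graph and the ownership are public. Each bundle $e$ has a value $w_e\ge0$, known to its owner. A firm's payoff is the total value of its included bundles minus its payment. The validator $V$ is passive and receives the payments.

For $A\subseteq\cS$, let $\bar v(A)$ be the largest value of a feasible block of bundles owned by $A$. As in~\cite{MSSS}, the coalitional values are $v(A\cup\{V\})=\bar v(A)$ and $v(A)=0$.

\begin{definition}
An ownership is \emph{submodular} if, for all values $w\ge0$, all $A\subseteq\cS$ and all distinct firms $i,j\notin A$,
\begin{equation}\label{eq:sub}
\bar v(A\cup\{i,j\})+\bar v(A)\le\bar v(A\cup\{i\})+\bar v(A\cup\{j\}).
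\end{equation}
\end{definition}

A mechanism maps messages of the firms to a feasible block and payments, possibly at random. Given strategies and a value profile, let $x$ be the vector of expected payoffs. Its coordinates sum to at most $\bar v(\cS)$.

\begin{definition}
The \emph{deficit} of $x$ is
$$\max_{C\subseteq\cS\cup\{V\}}\Big(v(C)-\sum_{j\in C}x_j\Big).$$
The vector $x$ is in the \emph{core} if its deficit is $0$. A direct mechanism is \emph{core-selecting} if truthful reports lead to the core at every value profile.
\end{definition}

\begin{definition}
An \emph{odd chain} is an induced path $e_1,\dots,e_{2k+1}$ in $G$, with $k\ge1$, whose \emph{ends} $e_1$ and $e_{2k+1}$ belong to two different firms, neither of which owns any of the \emph{inner} bundles $e_2,\dots,e_{2k}$.
\end{definition}

\section{Analysis}
We begin by showing that odd chains are the only source of complementarity between firms.

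\begin{proposition}\label{prop:char}
An ownership is submodular if and only if it has no odd chain.
\end{proposition}
\begin{proof}
Suppose a chain with $2k+1$ bundles joins firms $i$ and $j$. Give its bundles value $1$ and all others value $0$, and let $A=\cS\setminus\{i,j\}$. The left side of~\eqref{eq:sub} is $2k+1$ and the right side is $2k$.

Now suppose there is no odd chain. Let $X$ and $Y$ be optimal blocks for $A\cup\{i,j\}$ and for $A$. The subgraph induced by the symmetric difference $X\triangle Y$ is bipartite, with sides $X\setminus Y$ and $Y\setminus X$. All bundles of $i$ and $j$ in $X\cup Y$ lie on the first side. No component contains bundles of both firms, since a shortest path from $E_i$ to $E_j$ within it would be an odd chain.

Let $D$ be the union of the components that contain a bundle of $j$. Bundles in $X\cap Y$ clash with nothing in $X\cup Y$, so $X\triangle D$ and $Y\triangle D$ are feasible. The first has no bundle of $j$ and the second has no bundle of $i$. Their values add up to the sum of the values of $X$ and $Y$, which gives~\eqref{eq:sub}.
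\end{proof}

If each bundle uses one opportunity, $G$ is a disjoint union of cliques, so every ownership is submodular. This recovers the model of independent opportunities in~\cite{MSSS}. For arbitrary $G$, every ownership with at most two firms is submodular.

\subsection{Implementation}
Separate chains create an instability that adds up, whatever mechanism is used.

\begin{proposition}\label{prop:deficit}
Suppose there are $g$ disjoint odd chains with at most $L$ bundles each, and bundles from different chains do not clash. Then there is a distribution of values in $[0,1]$, independent across firms, under which every Bayes--Nash equilibrium of every mechanism has expected deficit at least $g/(224L^2)$.
\end{proposition}
\begin{proof}
Put each firm into a set $T$ independently with probability $1/L$. Keep a chain if the owners of both its ends are in $T$ and no owner of an inner bundle is. This has probability at least $L^{-2}(1-1/L)^{L-2}\ge1/(3L^2)$. Fix a set $T$ that keeps $g'\ge g/(3L^2)$ chains.

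Inner bundles of kept chains have value $1$. Each firm in $T$ is independently \emph{high} with probability $3/4$ and \emph{low} otherwise. A high firm values all its ends of kept chains at $1$, and a low firm values them at $1/4$. All other bundles have value $0$.

Consider a kept chain with $2k+1$ bundles and end values $\theta,\theta'$. Its only feasible subset with more than $k$ bundles contains both ends and is worth $k-1+\theta+\theta'$. Its inner bundles alone achieve $k$. The chain therefore contributes $\max(0,\theta+\theta'-1)$ to $\bar v(\cS)-\bar v(\cS\setminus T)$. In expectation this is $\frac9{16}+\frac38\cdot\frac14=\frac{21}{32}$.

Fix an equilibrium with expected deficit $\eta$. The coalition $(\cS\setminus T)\cup\{V\}$ gives
\begin{equation}\label{eq:upper}
\E\sum_{i\in T}x_i\le\tfrac{21}{32}g'+\eta.
\end{equation}
Conditional on $i\in T$ being low, let $u_i$ be its expected payoff and $q_i$ the expected number of its ends of kept chains that are included. The coalition of all low firms has value $0$, so $\frac14\sum_iu_i\ge-\eta$.

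A chain with one low and one high end loses at least $1/4$ of value if its low end is left out. In expectation there are $3g'/8$ such chains, and $\frac14\sum_iq_i$ low ends are included. The grand coalition thus gives $\eta\ge\frac14\big(\frac38g'-\frac14\sum_iq_i\big)$, that is, $\sum_iq_i\ge\frac32g'-16\eta$.

A high firm can act as if it were low, so its expected payoff is at least $u_i+\frac34q_i$. Hence
$$\E\sum_{i\in T}x_i\ge\sum_iu_i+\tfrac9{16}\sum_iq_i\ge\tfrac{27}{32}g'-13\eta.$$
Together with~\eqref{eq:upper}, this gives $\eta\ge3g'/224$.
\end{proof}

\begin{corollary}\label{cor:dsic}
A dominant-strategy incentive compatible core-selecting mechanism exists if and only if the ownership is submodular.
\end{corollary}
\begin{proof}
If $\bar v$ is submodular, the VCG outcome is in the core~\cite{AM,MSSS}. If the ownership is not submodular, it has an odd chain, and Proposition~\ref{prop:deficit} applies with $g=1$.
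\end{proof}

\section{Overlapping Bundles and Consolidated Searchers}
From now on each bundle uses two opportunities. A market is a simple graph whose vertices are opportunities and whose edges are bundles. Two bundles clash if they share a vertex. An odd chain is then a path with an odd number of edges, at least three, whose first and last edges belong to two different firms that own none of its other edges. Let $Z_i$ be the set of opportunities used by bundles of firm $i$.

Some markets need little consolidation, however well connected they are.

\begin{observation}\label{obs:bip}
A bipartite market with maximum degree $\Delta$ has a submodular ownership with at most $\Delta$ bundles per firm.
\end{observation}
\begin{proof}
For each left vertex, let one firm own all edges at that vertex. Along a path, the owner changes only at right vertices. The inner part of an odd chain would thus join two right vertices by an odd number of edges, which is impossible.
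\end{proof}

The next result is a converse for well-connected markets. The idea is that a random walk soon leaves the opportunities of a small firm and does not return for a long time. Without odd chains and short odd cycles, the time from leaving one small firm to reaching another must be even. A walk that mixes cannot maintain this parity.

For a connected graph $F$, let $\pi$ be the stationary distribution of the simple random walk. Let $\lambda(F)$ be the largest absolute value of an eigenvalue of its transition matrix on functions of mean zero. For the stationary walk $X_0,X_1,\dots$ and any functions $f,f'$,
\begin{equation}\label{eq:mix}
\big|\E[f(X_0)f'(X_s)]-\E f\cdot\E f'\big|\le\lambda(F)^s\,\|f\|\,\|f'\|,
\end{equation}
with norms in $L^2(\pi)$.

\begin{proposition}\label{prop:walk}
For all $\varepsilon,\lambda\in(0,1)$ and $\Delta\ge1$ there are $\delta,\gamma>0$ and $L$ with the following property. Let $F$ be a connected market with $N$ bundles, maximum degree at most $\Delta$ and $\lambda(F)\le\lambda$. Call a firm \emph{small} if it owns at most $\delta N$ bundles. If small firms together own at least $\varepsilon N$ bundles, then $F$ contains at least $\gamma N$ vertex-disjoint subgraphs, each an odd chain or an odd cycle with at most $L$ edges.
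\end{proposition}
\begin{proof}
Choose an odd positive integer $r$ with $9r\Delta\lambda^r\le\varepsilon^2/4$, and set $\delta=\lambda^r$ and $L=3r$. Run the stationary walk $X_0,\dots,X_L$. Let $I$ and $J$ be the owners of its first and last edge. Each of these edges is uniformly distributed.

We first bound the probability of a late return to $Z_I$. Let $\sigma_i=|E_i|/N$ and $f_i(u)=P[I=i\mid X_1=u]$. Then $\E f_i=\sigma_i$, $\|f_i\|^2\le\sigma_i$ and $\pi(Z_i)\le\Delta\sigma_i$. For $s>r$, the Markov property and~\eqref{eq:mix} give
\begin{equation}\label{eq:return}
P[I\text{ is small and }X_s\in Z_I]\le\sum_{i\text{ small}}\big(\Delta\sigma_i^2+\lambda^{s-1}\sqrt\Delta\,\sigma_i\big)\le2\Delta\lambda^r.
\end{equation}
By reversibility, the same bound holds for $J$ and $X_{L-s}$.

Next, we control the parity. Let $a$ be the largest $s\le r$ with $X_s\in Z_I$, and let $b$ be the largest $s\le r$ with $X_{L-s}\in Z_J$. Both are at least $1$. Define
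$$\Phi=(-1)^a\,\mathbf 1[I\text{ is small}],\qquad\Psi=(-1)^b\,\mathbf 1[J\text{ is small}].$$
Reversibility gives $\E\Phi=\E\Psi$ and $\E|\Phi|=\E|\Psi|\ge\varepsilon$. The variable $\Phi$ depends only on $X_0,\dots,X_r$, and $\Psi$ only on $X_{2r},\dots,X_{3r}$. Conditioning on $X_r$ and $X_{2r}$ and applying~\eqref{eq:mix}, we obtain
$$\E[\Phi\Psi]\ge(\E\Phi)^2-\lambda^r\ge-\lambda^r,\qquad\E|\Phi\Psi|\ge\varepsilon^2-\lambda^r.$$
Therefore $P[\Phi\Psi=1]=\frac12(\E[\Phi\Psi]+\E|\Phi\Psi|)\ge\varepsilon^2/2-\lambda^r$.

Call the walk \emph{successful} if $\Phi\Psi=1$ and, for all $r<s\le L$, we have $X_s\notin Z_I$ and $X_{L-s}\notin Z_J$. By~\eqref{eq:return}, this has probability at least
$$\varepsilon^2/2-\lambda^r-8r\Delta\lambda^r\ge\varepsilon^2/4.$$

In a successful walk, consider the segment from $u=X_a$ to $y=X_{L-b}$. Its length $L-a-b$ is odd. We have $u\in Z_I\setminus Z_J$ and $y\in Z_J\setminus Z_I$, so $I\ne J$. The other vertices of the segment lie outside $Z_I\cup Z_J$, so none of its edges belongs to $I$ or $J$. Either these edges contain an odd cycle, or they form a bipartite graph and contain a path of odd length from $u$ to $y$. In the second case, add an edge $uu'$ of $I$ and an edge $yy'$ of $J$. Neither $u'$ nor $y'$ lies on the path. The result is an odd cycle if $u'=y'$, and an odd chain otherwise. In all cases we find an odd chain or odd cycle with at most $L$ edges, whose vertices are within distance $1$ of the walk.

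Finally, take a maximal family of vertex-disjoint odd chains and odd cycles with at most $L$ edges each, and let $g$ be its size. At most $g(L+1)(\Delta+1)$ vertices are within distance $1$ of the family. By maximality, every successful walk visits one of them. Each vertex has stationary probability at most $\Delta/(2N)$, so
$$\varepsilon^2/4\le g(L+1)^2(\Delta+1)\Delta/(2N)\le g(L+1)^2\Delta^2/N.$$
We can take $\gamma=\varepsilon^2/(4(L+1)^2\Delta^2)$.
\end{proof}

\subsection{Stochastic Model}
Let $H$ be the random market on $m$ opportunities in which each pair is a bundle independently with probability $c/m$. The constant $c>0$ is fixed, and ``with high probability'' refers to $m\to\infty$. The ownership may be chosen after seeing $H$. Implicit constants may depend on $c$.

\begin{observation}\label{obs:sub}
If $c<1$, then with high probability $H$ has a submodular ownership with $\Theta(m)$ firms and $O(\log m)$ bundles per firm.
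\end{observation}
\begin{proof}
With high probability $\Theta(m)$ components contain an edge, and each has $O(\log m)$ edges~\cite{JLR}. Give each such component its own firm.
\end{proof}

For $c>1$, let $\Gamma$ be the largest (giant) component, and put $C_0=c^2+2c$. We use the following known facts, each of which holds with high probability.
\begin{enumerate}
\item[(F1)] $\Gamma$ has $\Theta(m)$ vertices, and the other components contain $o(m)$ cycles in total. $H$ has $(1+o(1))cm/2$ edges and $o(m)$ cycles of each fixed length, and its squared degrees sum to at most $C_0m$. These facts are standard, see~\cite{JLR}. By Cauchy--Schwarz, any $\alpha m$ vertices then meet at most $\sqrt{\alpha C_0}\,m$ edges.
\item[(F2)] For each fixed $\alpha>0$ there is a constant $\beta>0$ such that every partition of $\Gamma$ into two sets of at least $\alpha m$ vertices has more than $\beta m$ crossing edges~\cite{LM}.
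\item[(F3)] For a constant $\beta_0>0$, every two-coloring of $\Gamma$ has at least $\beta_0m$ monochromatic edges. This is proved for $H$, with $c$ close to $1$, in~\cite{GKK}. It extends to larger $c$ by monotonicity, and to $\Gamma$ by (F1).
\item[(F4)] $\Gamma$ has diameter $O(\log m)$~\cite{RW} and contains a path of length $\Omega(m)$~\cite{AKS}.
\end{enumerate}

\begin{lemma}\label{lem:expander}
For $c>1$ and $\varepsilon>0$ there are $\Delta$ and $\lambda\in(0,1)$ such that, with high probability, $\Gamma$ has a connected subgraph $F$ with maximum degree at most $\Delta$ and $\lambda(F)\le\lambda$ that misses at most $\varepsilon m$ edges of $\Gamma$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon\le\beta_0/2$. Let $n$ be the number of vertices of $\Gamma$. Choose a constant $\alpha>0$ with $\sqrt{\alpha C_0}\le\varepsilon/2$ and $3\alpha m\le n$. Take $\beta\le\varepsilon$ as in (F2), and set $h=\beta/2$ and $\Delta=C_0/h$. Delete all edges at vertices of degree above $\Delta$. By (F1), this deletes at most $hm$ edges.

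In the remaining graph, let $W$ be a largest set of at most $2n/3$ vertices with at most $h|W|$ edges leaving it. In $\Gamma$, at most $\beta m$ edges leave $W$. Hence $|W|<\alpha m\le n/3$ by (F2). Delete $W$ to obtain $F$. In total we have lost at most $hm+\varepsilon m/2\le\varepsilon m$ edges.

If a non-empty set $U$ contains at most half the vertices of $F$, then $|U\cup W|\le2n/3$. By the choice of $W$, more than $h|U|$ edges of $F$ leave $U$. So $F$ is connected and has conductance at least $h/\Delta$. By Cheeger's inequality~\cite{LP}, its second largest eigenvalue is at most $1-\tau$, where $\tau=h^2/(2\Delta^2)$.

Let $-1+\xi$ be the smallest eigenvalue, with an eigenfunction $f$ of norm $1$. For a uniformly random oriented edge $uy$,
$$\E(|f(u)|-|f(y)|)^2\le\E(f(u)+f(y))^2=2\xi.$$
The bound on the second eigenvalue then gives $\operatorname{Var}|f|\le\xi/\tau$. Let $\chi\in\{\pm1\}$ be the sign of $f$. Since $\E|f|\le1$, we have $\|\chi-f\|^2=2-2\E|f|\le2\operatorname{Var}|f|$. Thus
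$$\sqrt{\E(\chi(u)+\chi(y))^2}\le\sqrt{2\xi}+2\sqrt{2\xi/\tau}.$$
By (F3), at least $\beta_0m/2$ of the at most $C_0m$ edges of $F$ are monochromatic under $\chi$. The left side is therefore at least $\sqrt{2\beta_0/C_0}$, which bounds $\xi$ below by a positive constant.
\end{proof}

We can now prove the main lower bound.

\begin{proposition}\label{prop:main}
For $c>1$ and $\varepsilon\in(0,1)$ there are $K$ and $\kappa>0$ such that, with high probability, every ownership of $H$ satisfies at least one of the following:
\begin{enumerate}
\item Some set of at most $K$ firms owns all but at most $\varepsilon m$ bundles of $\Gamma$.
\item There is a distribution of values in $[0,1]$, independent across firms, under which every Bayes--Nash equilibrium of every mechanism has expected deficit at least $\kappa m$.
\end{enumerate}
In particular, every submodular ownership satisfies the first statement.
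\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:expander} with $\varepsilon/2$ to obtain $F$, which has $N\le C_0m$ edges. Take $\delta,\gamma,L$ from Proposition~\ref{prop:walk} with $\varepsilon/(2C_0)$ in place of $\varepsilon$, and let $K=\lceil1/\delta\rceil$.

At most $K$ firms own more than $\delta N$ edges of $F$. If the first statement fails, the other firms own more than $\varepsilon m$ edges of $\Gamma$, and hence at least $\varepsilon m/2\ge\varepsilon N/(2C_0)$ edges of $F$. Proposition~\ref{prop:walk} gives at least $\gamma N\ge\gamma\varepsilon m/2$ vertex-disjoint odd chains and odd cycles with at most $L$ edges. By (F1), only $o(m)$ of them are cycles. Odd chains of $F$ are odd chains of $H$, and vertex-disjoint chains do not clash. Proposition~\ref{prop:deficit} gives the second statement with $\kappa=\gamma\varepsilon/(896L^2)$. The last claim follows from Corollary~\ref{cor:dsic}.
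\end{proof}

\begin{remark}
The fraction of opportunities used by at least two bundles tends to $1-(1+c)e^{-c}$, which is about $26\%$ at the threshold. The calibration in~\cite{MSSS} sets the corresponding probability to $1/3$, which here gives $c\approx1.19$. If $1/3$ is instead read as the fraction of bundles that clash, then $c\approx0.20$. That figure alone does not tell us on which side of the threshold real markets lie.
\end{remark}

\subsubsection*{The Number of Firms}
Proposition~\ref{prop:main} leaves room for a fringe of many tiny firms. We now show that exact core selection permits only logarithmically many. We will use the following simple fact twice:
\begin{itemize}
\item[$(*)$] If a set is partitioned into classes, and no two disjoint unions of classes both have size at least $t$, then one class contains all but fewer than $3t$ elements.
\end{itemize}
Indeed, if some class has size at least $t$, the rest has size below $t$. Otherwise, either the whole set has size below $t$, or some union has size in $[t,2t)$ and the rest has size below $t$.

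\begin{lemma}\label{lem:cut}
For $c>1$ there are constants $C$ and $M$ such that, with high probability:
\begin{enumerate}
\item Every connected set of $s$ vertices has total degree at most $C(s+\log m)$.
\item After deleting at most six vertices of $\Gamma$ and all their neighbors, there is a remaining component such that the vertices of $\Gamma$ outside it have total degree at most $M\log m$ in $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We count connected sets, as in~\cite{FR}. The expected number of trees on $s$ vertices in $H$ is $\binom ms s^{s-2}(c/m)^{s-1}\le m(ec)^s$. Given such a tree, the number of other edges meeting it is binomial with mean at most $cs$. It is at least $k$ with probability at most $e^{cs}2^{-k}$. A union bound over trees and sizes proves the first part.

Let $h\in(0,1)$ and $s\le hm$. The number $D$ of edges leaving the vertex set of a given tree is $\mathrm{Bin}(s(m-s),c/m)$, so
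$$P[D\le hs]\le h^{-hs}\,\E h^D\le\big(h^{-h}e^{-(1-h)^2c}\big)^s.$$
Since $ce^{1-c}<1$, we can fix $h$ with $ec\,h^{-h}e^{-(1-h)^2c}<1$. For large $C$, a union bound shows that every connected set of size $s\in[C\log m,hm]$ has more than $hs$ edges leaving it.

Let $Y$ be the deleted set. Applying the first part to each chosen vertex, and then to its closed neighborhood, shows that $Y$ has total degree $O(\log m)$. By (F2) and $(*)$ with $t=hm/4$, one component of $\Gamma-Y$ contains all but at most $hm$ vertices of $\Gamma$. The vertices outside it induce at most six connected components, and every edge leaving one of these meets $Y$. By the previous paragraph, each has $O(\log m)$ vertices. The first part bounds their total degree.
\end{proof}

\begin{proposition}\label{prop:log}
Let $c>1$. With high probability, the maximum over submodular ownerships of the number of firms with a bundle in $\Gamma$ is $\Theta(\log m)$.
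\end{proposition}
\begin{proof}
For the upper bound, we first find an odd cycle $O$ in $\Gamma$ with more than $M\log m$ and at most $2M\log m+1$ vertices. Write $H$ as the union of two independent random graphs. The first has edge probability $c'/m$, where $1<c'<c$, and the second has edge probability at least $(c-c')/m$. By (F4), the first contains a path of length $\Omega(m)$, which lies in $\Gamma$. There are $\Omega(m\log m)$ pairs of vertices whose distance along this path is even and between $M\log m$ and $2M\log m$. With high probability one such pair is an edge of the second graph, and this edge closes the cycle.

Fix a submodular ownership and consider only bundles in $\Gamma$. Let $d_i$ be the distance from $O$ to $Z_i$. By Lemma~\ref{lem:cut}, $O(\log m)$ firms have $d_i=0$. By (F4), every $d_i$ is $O(\log m)$. If the positive distances are all different, we are done. Otherwise let $d$ be the least positive distance shared by two firms $i\ne j$. It remains to bound the size of $R=\{k:d_k\ge d\}$.

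Let $Z=\bigcup_{k\in R}Z_k$. Let $Q$ be the component of $\Gamma-Z$ containing $O$, and let $B$ be the maximal $2$-connected subgraph of $Q$ containing $O$. After removing the edges of $B$ from $Q$, each component contains exactly one vertex of $B$. We call it the \emph{gate} of the vertices in that component. Every path in $Q$ from $B$ to a vertex passes through the gate of that vertex.

Any two distinct vertices of $B$ are joined in $B$ by paths of both parities. Indeed, by Menger's theorem they have disjoint paths to $O$, and we can join these along either arc of the odd cycle.

A \emph{contact} of a firm $k\in R$ is a triple $(q,u,u')$, where $uu'$ is a bundle of $k$ and $q\in Q$ is adjacent to $u$. Its \emph{trace} is the set consisting of $u$, $u'$ and the gate of $q$. Both $i$ and $j$ have contacts, because all vertices at distance less than $d$ from $O$ lie in $Q$.

We claim that contacts $(q,u,u')$ and $(p,y,y')$ of different firms have intersecting traces. Otherwise the bundles $uu'$ and $yy'$ are disjoint, and $q$ and $p$ have different gates. Then $Q$ contains a path of odd length from $q$ to $p$. Extend it by the edges $u'u,uq$ at one end and $py,yy'$ at the other. Each inner edge of the extended path has an endpoint outside $Z$, so it belongs to no firm in $R$. This is an odd chain, a contradiction.

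Let $X$ be the union of the traces of one contact of $i$ and one contact of $j$. Then $|X|\le6$, and every trace meets $X$. Let $Y$ consist of $X$ and its neighbors. Take any path from $O$ to $Z$, with first vertex $u$ in $Z$ and preceding vertex $q$. There is a contact $(q,u,u')$, and the path contains both $u$ and the gate of $q$. Since the trace meets $X$, one of these two vertices is in $Y$. Thus $Y$ meets every path from $O$ to $Z$.

The component of $\Gamma-Y$ given by Lemma~\ref{lem:cut} misses at most $M\log m$ vertices. It therefore contains a vertex of $O$, and hence no vertex of $Z$. So $Z$ has total degree at most $M\log m$, and $|R|\le M\log m$.

For the lower bound, let $k=\lfloor a\log m\rfloor$ for a small constant $a>0$. The expected number of vertices within distance $2k$ of a cycle of length at most $4k+1$ is $O(k^2c^{6k+1})=o(m)$. With high probability, some vertex of $\Gamma$ thus has a ball of radius $2k$ that induces a tree. By (F3), this ball is not all of $\Gamma$. Call the distance from this vertex the \emph{level}.

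For $1\le i\le k$, give firm $i$ all edges with an endpoint at level $2i-1$. Give all other edges of $H$ to firm $k+1$. Every firm has a bundle in $\Gamma$. Suppose an odd chain joins firms $i<j$. Its inner part uses no edge of $i$, so it avoids level $2i-1$. It ends at a level of at least $2j-2\ge2i$, so it starts at level $2i$. It uses no edge of $j$, so it never passes level $2j-2$, and it ends at that level. Each of its edges changes the level by one. It thus has an even number of edges, a contradiction.
\end{proof}

\subsubsection*{Dense Markets}
When many bundles compete for each opportunity, the number of significant firms falls to two. This is best possible, since every duopoly is submodular.

\begin{proposition}\label{prop:duo}
For each $\varepsilon\in(0,1)$ there is $c_0$ such that, for fixed $c\ge c_0$, with high probability every submodular ownership of $H$ gives at least a $1-\varepsilon$ fraction of all bundles to at most two firms.
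\end{proposition}
\begin{proof}
Let $\alpha=(\varepsilon/13)^2$, and call an edge \emph{free} if it lies in no triangle. For large $c$, a Chernoff bound and a union bound over at most $4^m$ pairs show that any two sets of at least $\alpha m$ vertices, possibly overlapping, are joined by $\Omega(m)$ edges. By (F1), one of these is free.

Label each vertex by the set of firms that use it. Let $uy$ be a free edge of firm $k$. If a firm $i\ne k$ uses $u$ and a firm $j\ne k$ uses $y$, then $i=j$, since otherwise we have an odd chain with three bundles. Hence either one of the two labels is $\{k\}$, or the labels are equal and have size two.

It follows that fewer than $\alpha m$ vertices have labels of size at least three, and fewer than $\alpha m$ have empty labels. No free edge joins different labels of the same size. By $(*)$, all but $3\alpha m$ vertices with labels of size one share a label, and the same holds for size two. If both of these labels occur at least $\alpha m$ times, an edge joins them, so the first is contained in the second. Otherwise we discard the rarer one.

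Thus all but $9\alpha m$ vertices are used only by the same set of at most two firms. By (F1), the exceptional vertices meet at most $3\sqrt{\alpha C_0}\,m\le6c\sqrt\alpha\,m$ edges. For large $m$, this is at most an $\varepsilon$ fraction of all edges.
\end{proof}

\begin{remark}
An odd chain stays an odd chain when further bundles are added. Our restrictions on the ownership of $H$ therefore hold in any market containing $H$, for example alongside any number of the single-opportunity bundles of~\cite{MSSS}.
\end{remark}

\section{Conclusion}
We have characterized when a market with clashing bundles, additive values and a passive validator admits truthful core selection, and used this to bound how far mergers can extend the implementation result of~\cite{MSSS}. In random markets with two opportunities per bundle, local mergers suffice below an average of one bundle per opportunity. Above it, a bounded number of firms must own nearly all of the giant component, and only logarithmically many can be present in it at all.

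Two questions remain open. We have not determined how the number $K$ of dominant firms must depend on $c$ and $\varepsilon$. It would also be interesting to know how much consolidation a random market needs if VCG only has to be in the core with high probability under a fixed value distribution.

\begin{thebibliography}{99}
\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi. The longest path in a random graph. \emph{Combinatorica} 1, 1981.
\bibitem{AM} L. Ausubel and P. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics} 1, 2002.
\bibitem{BO} S. Bikhchandani and J. Ostroy. The package assignment model. \emph{Journal of Economic Theory} 107, 2002.
\bibitem{FR} N. Fountoulakis and B. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. \emph{Random Structures \& Algorithms} 33, 2008.
\bibitem{Fritsch} R. Fritsch, Y. Lee, A. Meier, Y. Wang and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.
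\bibitem{GKK} L. Gishboliner, M. Krivelevich and G. Kronenberg. On MAXCUT in strictly supercritical random graphs, and coloring of random graphs and random tournaments. \emph{Random Structures \& Algorithms} 52, 2018.
\bibitem{GL} J. Goeree and Y. Lien. On the impossibility of core-selecting auctions. \emph{Theoretical Economics} 11, 2016.
\bibitem{HPS} L. Heimbach, V. Pahari and E. Schertenleib. Non-atomic arbitrage in decentralized finance. \emph{IEEE Symposium on Security and Privacy}, 2024.
\bibitem{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{LP} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{LM} M. Luczak and C. McDiarmid. Bisecting sparse random graphs. \emph{Random Structures \& Algorithms} 18, 2001.
\bibitem{MSSS} A. Mamageishvili, C. Schlegel, B. Sudakov and D. Sui. Searcher competition in block building. arXiv:2407.07474, 2024; version of September 2025.
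\bibitem{PR} M. Pai and M. Resnick. Structural advantages for integrated builders in MEV-Boost. Preprint, 2023.
\bibitem{RW} O. Riordan and N. Wormald. The diameter of sparse random graphs. \emph{Combinatorics, Probability and Computing} 19, 2010.
\bibitem{Sano} R. Sano. Incentives in core-selecting auctions with single-minded bidders. \emph{Games and Economic Behavior} 72, 2011.
\bibitem{SL} R. Sarenche and Y. Liu. Towards decentralized searcher competition in MEV markets. arXiv:2608.05011, 2026.
\bibitem{Shapley} L. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly} 9, 1962.
\end{thebibliography}
\end{document}
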